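# One-Bit Mean Estimation: The Price of an Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average of about $d/\varepsilon^2$ samples estimates a mean in $\mathbb R^d$ to Mahalanobis error $\varepsilon$, whatever the covariance. If each sample only answers one yes/no question, about $d^2/\varepsilon^2$ samples are needed when the covariance is known. We determine the cost when it is unknown, up to factors logarithmic in $d/\varepsilon$. For a condition number $\kappa\ge d^2$, it is $d^2/\varepsilon^2+d^3\log\kappa$ for Gaussian data, and $d^3\log(\kappa)/\varepsilon^2$ under finite variance alone. A single formula covers all condition numbers and all levels of kurtosis. The lower bound holds for arbitrary adaptive questions and rests on the spherical Radon transform. The upper bound is achieved by a stochastic gradient method.

## 1 Introduction

Many learning systems never see their data, because the devices that hold the samples can only send a few bits. Averaging vectors is the basic task in such systems, and its cost is well understood for isotropic data. Yet features are often strongly correlated, in ways that are not known in advance. The empirical mean adapts to this at no cost: its error is automatically small in the directions where the data vary little. Whether a learner receiving one bit per sample can do the same has remained open.

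In this paper, we show that it cannot, and we determine the price. Our contributions are as follows.

1. We give an estimator whose cost grows only logarithmically with the condition number, under finite variance alone (Sections 3 and 4).
2. We prove a lower bound for all adaptive one-bit protocols, which matches this cost up to factors logarithmic in $d/\varepsilon$ (Section 5).
3. We deduce lower bounds for noiseless linear regression and for local privacy (Section 6).

For $\kappa\ge d^2$, the sample sizes are the following, up to logarithms of $d/\varepsilon$.

| | Gaussian data | Finite variance only |
|---|---|---|
| Full samples | $d/\varepsilon^2$ | $d/\varepsilon^2$ |
| One bit, known covariance | $d^2/\varepsilon^2+d\log\kappa$ | $d^2/\varepsilon^2+d\log\kappa$ |
| One bit, unknown covariance (this paper) | $d^2/\varepsilon^2+d^3\log\kappa$ | $d^3\log(\kappa)/\varepsilon^2$ |

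**Related work.** For isotropic Gaussians, the rate $d^2/\varepsilon^2$ comes from a long line of work (Zhang et al., 2013; Braverman et al., 2016; Barnes et al., 2020; Acharya et al., 2023; Cai and Wei, 2024). In dimension one, unknown scales and heavy tails have been treated by Feldman (2017), Cai and Wei (2022) and Lau and Scarlett (2026). Lau and Scarlett (2026, Section 4.5) point to the multivariate problem and give a coordinatewise baseline. It achieves the second row of the table after whitening, but costs about $\kappa d^2/\varepsilon^2$ when the covariance is unknown. Abdalla and Chen (2026) allow one bit per coordinate and measure Euclidean error. To our knowledge, no lower bound beyond the second row was known.

Under central differential privacy, Brown et al. (2021) showed that a Gaussian mean can be estimated in Mahalanobis distance without paying for covariance estimation. Our lower bound excludes such a shortcut with one bit per sample.

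In terms of techniques, Lemma 1 adapts the random direction and threshold estimator of Cabannes et al. (2022). Its thresholds are spread over geometric scales, as in the scalar estimators of Lau and Scarlett (2026). Our potential is a regularized version of the scatter objective of Kent and Tyler (1991). Iterative rescaling appears in Dunagan and Vempala (2004) and Kamath et al. (2019), and our search for thin directions is a variant of Oja's (1982) iteration. The lower bound uses the fact that a random equator samples a sphere very accurately, which Klartag and Regev (2011) exploited for a two-party communication problem.

## 2 The covariance-aware problem

Let $X_1,X_2,\dots$ be independent copies of $X\in\mathbb R^d$, $d\ge2$, with mean $\mu$ and covariance $\Sigma$. A *protocol* first draws a random seed. At each time $t\le n$, it chooses any measurable set $S_t$ based on the seed and on past answers, and observes
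$$B_t=\mathbf 1\{X_t\in S_t\}.$$
The *transcript* $\Pi$ consists of the seed and the $n$ bits. The estimate $\hat\mu$ is a function of $\Pi$, and its error is $\|\hat\mu-\mu\|_\Sigma$, where $\|x\|_\Sigma=\|\Sigma^{-1/2}x\|$.

**Assumption 1.** For known $\kappa\ge2$ and $K\in[3,\infty]$,
$$\|\mu\|^2\le\kappa,\qquad I\preceq\Sigma\preceq\kappa I,\qquad \mathbb E\langle v,X-\mu\rangle^4\le K(v^\top\Sigma v)^2\quad\text{for all }v\ne0.$$

Gaussians have $K=3$, while $K=\infty$ imposes nothing beyond finite variance. We denote by $n^*$ the smallest budget of a protocol that has error at most $\varepsilon$ with probability at least $3/4$, for every distribution satisfying Assumption 1. We write
$$\bar K=\min(K,\varepsilon^{-2}).$$
The letters $c,C$ denote positive universal constants that may change from line to line. Two examples show where the difficulty lies.

**Example 1 (Nearly collinear features).** Suppose that half of the features are unknown linear functions of the others, up to small noise. An accurate estimate must satisfy the same linear relations. An average of full samples does so automatically, but coordinates estimated from different samples do not.

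**Example 2 (Rare subpopulation).** Suppose that the large variations come from a fraction of order $\varepsilon^2$ of the population. This fraction can move the mean by $\varepsilon$. Its linear relations must therefore be respected, although it rarely answers a question.

## 3 Vectors from single bits

In this section, we turn one answer into an unbiased estimate of a vector. Its variance is governed by the moments of that vector, and depends only logarithmically on its range.

**Lemma 1.** *Let $g:\mathbb R^d\to\mathbb R^D$ satisfy $\|g\|\le M$. Fix $b>0$ and set $\Lambda=\log(1+\sqrt D M/b)$. Independently of $X$ and of each other, draw $U$ uniformly in $\{\pm1\}^D$, and $\tau$ with density $1/(\Lambda(\tau+b))$ on $[0,\sqrt DM]$. Then*
$$Z=2\Lambda(\tau+b)\,\mathbf 1\{\langle g(X),U\rangle>\tau\}\,U$$
*requires one question, and satisfies*
$$\mathbb EZ=\mathbb Eg(X),\qquad \mathbb E[ZZ^\top]\preceq4\Lambda\big(\mathbb E\|g(X)\|^2+b\,\mathbb E\|g(X)\|\big)I.$$

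The proof is in Appendix B. The noise of $Z$ is spread over all directions, including those where the data vary little. We therefore need a change of coordinates before averaging.

## 4 Preconditioning

In this section, we learn such coordinates, one direction at a time.

**Removing the center.** Let $D=d+1$, $Y=\sqrt{3\kappa}\,(X,1)$ and $\Omega=\mathbb E[YY^\top]$. Lemma 4 below shows that $I\preceq\Omega\preceq9\kappa^2I$, and that it suffices to estimate $\mathbb EY$ in the norm $\|\cdot\|_\Omega$.

**A potential.** Set $\beta=256\bar KD$. For an invertible matrix $A$, write $u=AY$ and $\omega(u)=1/(1+\|u\|^2/\beta)$, and define
$$H(A)=\mathbb E[\omega(u)uu^\top]+AA^\top,$$
$$F(A)=\beta\,\mathbb E\log(1+\|u\|^2/\beta)+\|A\|_F^2-\log\det(A^\top A).$$
By concavity of the logarithm, every invertible $G$ satisfies
$$F(GA)-F(A)\le\operatorname{Tr}\big((G^\top G-I)H(A)\big)-\log\det(G^\top G).\tag{1}$$
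Hence $F$ decreases if we shrink all directions when $\operatorname{Tr}H$ is large. It also decreases if we stretch a unit direction $v$ for which $v^\top Hv$ is small.

**Scalar tests.** Both $\operatorname{Tr}H$ and $v^\top Hv$ are the sum of a known nonnegative term and of $\mathbb E\psi(X)$, for a known function $0\le\psi\le\beta$. To estimate one of them, we ask $\lceil10^4\beta D\rceil$ fresh samples whether $\psi(X)$ exceeds an independent uniform threshold in $[0,\beta]$. If the true value is $x$, this gives an unbiased estimate $\hat x$ with
$$\operatorname{Var}(\hat x)\le x/(10^4D).\tag{2}$$

> **Algorithm 1 (Covariance-aware estimation).**
>
> Set $\gamma=10^{-9}/\big(8\beta D\log(1+D^{3/2})\big)$, $T=\lceil10^4\log(1+D)/\gamma\rceil$, $\beta'=256D/\varepsilon^2$ and $A=I/(3\kappa)$.
>
> Repeat for $R=\lceil CD\log\kappa\rceil$ rounds:
>
> 1. Estimate $\operatorname{Tr}H(A)$. If the estimate exceeds $3D$, replace $A$ by $A/\sqrt2$ and end the round.
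> 2. Draw $v_0\sim\mathcal N(0,I_D)$ and iterate $v_{t+1}=v_t-\gamma(Z_t+AA^\top v_t)$ for $t<T$. Here $Z_t$ is given by Lemma 1 with $g=\omega(u)\langle u,v_t\rangle u$, $M=\beta\|v_t\|$ and $b=M/D$. Let $v=v_t/\|v_t\|$ for a uniform $t\in\{0,\dots,T-1\}$.
> 3. Estimate $v^\top H(A)v$. If the estimate is at most $3/8$, replace $A$ by $(I+vv^\top)^{1/2}A$.
>
> Let $A$ be the matrix held at the start of a uniformly random round. Average $n_2=\lceil CD^2\varepsilon^{-2}\log D\log(D/\varepsilon)\rceil$ estimates from Lemma 1, with $g=u\mathbf 1\{\|u\|^2\le\beta'\}$, $M=\sqrt{\beta'}$ and $b=\sqrt D$. Call the average $\bar Z$.
>
> Write $A^{-1}\bar Z=\sqrt{3\kappa}\,(a,a_0)\in\mathbb R^d\times\mathbb R$ and output $\hat\mu=a/a_0$.

If $v_t=0$, we take $Z_t=0$. Divisions by zero return an arbitrary unit vector. Each question costs $O(d^2)$ arithmetic operations on average.

## 5 Statistical analysis

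In this section, we state the guarantee of Algorithm 1 and show that it is nearly optimal. The proofs are in Appendix A.

**Theorem 1 (Upper bound).** *Let $0<\varepsilon\le1$. Under Assumption 1, Algorithm 1 has error at most $\varepsilon$ with probability at least $3/4$, and asks at most*
$$C\Big(\bar Kd^3\log\kappa\,\log^2d+\frac{d^2}{\varepsilon^2}\log d\,\log\frac d\varepsilon\Big)$$
*questions. If $\kappa\le d$, we also have $n^*\le C\kappa d^2\varepsilon^{-2}\log(d/\varepsilon)$.*

Algorithm 1 learns a whole matrix in order to output one vector, which may seem wasteful. The next theorem shows that this expense is necessary.

**Theorem 2 (Lower bound).** *There is a universal $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$,*
$$n^*\ge c\,\Psi,\qquad\text{where}\qquad\Psi=\frac{d^2}{\varepsilon^2}+\bar Kd^3\log\Big(1+\frac{\kappa}{\bar Kd\varepsilon^2}\Big).$$
*For $K=3$, this holds even if $X$ is known to be Gaussian.*

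Together, the two theorems give, for all $d,\kappa,K$ and $\varepsilon\le\varepsilon_0$,
$$c\,\Psi\ \le\ n^*\ \le\ C\,\Psi\,\log^2(d)\log(d/\varepsilon).\tag{3}$$
To check the right inequality, let $x=\kappa/(\bar Kd\varepsilon^2)$, so that $\kappa\le dx$. If $x\le1$, then $\kappa\le d$ and $\Psi\ge c\kappa d^2/\varepsilon^2$, so the second bound of Theorem 1 applies. If $x>1$, then $\log\kappa\le C\log d\,\log(1+x)$, so the first one applies.

The usual Fisher information bounds weaken as the covariance becomes singular, because a question tailored to the true covariance is then very informative. We use the following bound instead, which holds even for exactly singular data. We write $P_V$ for the orthogonal projection onto a subspace $V$.

**Proposition 2 (Information in a random subspace).** *Let $\Theta\in\mathbb R^{q\times p}$ have i.i.d. centered Gaussian entries. Fix $\eta\in(0,1]$ and $\nu\in\mathbb R^p$ with $\|\nu\|\le1$. Given $\Theta$, let the samples be independent copies of $J\cdot(z,\Theta z)$, where $z\sim\mathcal N(\nu,I_p)$ and $J\sim\mathrm{Bernoulli}(\eta)$ are independent. For a protocol with budget $n$, define*
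$$\mathcal I(V)=I(\Theta P_V;\Pi\mid\Theta P_{V^\perp}).$$
*If $V\subseteq\mathbb R^p$ is a uniformly random subspace of dimension $k$, then*
$$\mathbb E_V\,\mathcal I(V)\le C\,\eta\,nk/p^2.$$

The reason is geometric. The probability of an answer is an average over the directions of $z$. Someone who knows $\Theta$ on a random hyperplane can average over that hyperplane instead, and is wrong by only about $1/p$. The answer therefore tells this observer about $1/p^2$ nats, however the question was chosen.

On the other hand, an accurate estimate of the mean reveals $\Theta\alpha$ to high precision, for some nonzero vector $\alpha$. Since $\alpha$ lies outside a random hyperplane, the same observer can then recover all of $\Theta$. For large $\kappa$, this takes about $q\log\kappa$ nats. With $p\approx q\approx d/2$, the two estimates give $n\gtrsim d^3\log(\kappa)/\eta$.

## 6 Discussion

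### 6.1 Noiseless regression

Proposition 2 also applies to supervised data. For noiseless regression, counting bits only gives a lower bound of order $p\log(1/\varepsilon)$. Quadratic bounds at constant accuracy are known for related linear problems (Dagan et al., 2019). The following result, proved in Appendix A.2, shows that the quadratic and logarithmic factors multiply.

**Proposition 3.** *Suppose that the samples are $(z,\langle\theta,z\rangle)$ with $z\sim\mathcal N(0,I_p)$. Consider a one-bit protocol that achieves $\|\hat\theta-\theta\|\le\varepsilon\le\varepsilon_0$ with probability at least $3/4$ whenever $\|\theta\|\le3$. Then $n\ge cp^2\log(1/\varepsilon)$.*

### 6.2 Local privacy

Theorem 2 also holds for sequentially interactive, $1$-locally differentially private protocols with success probability $4/5$, whatever the length of their messages. This follows from the rejection sampling argument of Bassily and Smith (2015).

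Given a private channel $Q(\cdot\mid x)$, draw a message $o\sim Q(\cdot\mid0)$ and a uniform $\tau\in[0,1]$. Ask a fresh sample whether
$$\tau\le e^{-1}\frac{dQ(\cdot\mid X)}{dQ(\cdot\mid0)}(o).$$
The answer is positive with probability $1/e$, in which case $o$ has the law of the private message. By Markov's inequality, $\lceil20en\rceil$ questions simulate $n$ messages with probability at least $19/20$.

## 7 Conclusion

We have determined the cost of covariance-aware mean estimation from one bit per sample, up to the logarithmic factors in (3). With light tails, an unknown covariance has an additive price of order $d^3\log\kappa$. With finite variance alone, it multiplies the statistical term $d^2/\varepsilon^2$ by about $d\log\kappa$. We leave open the remaining logarithmic factors, the optimal rates for longer messages, and protocols that can question a sample several times.

## A Proofs of the main results

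### A.1 Upper bound

We begin with the reduction to $Y$.

**Lemma 4 (Removing the center).** *We have $I\preceq\Omega\preceq9\kappa^2I$. If $K<\infty$, then $\mathbb E\|AY\|^4\le8K(\mathbb E\|AY\|^2)^2$ for every $A$. Finally, if $\|\sqrt{3\kappa}(a,a_0)-\mathbb EY\|_\Omega\le\varepsilon/2\le1/2$, then $\|a/a_0-\mu\|_\Sigma\le\varepsilon$.*

*Proof.* For $(w,w_0)\in\mathbb R^d\times\mathbb R$, let
$$Q=\mathbb E(\langle w,X\rangle+w_0)^2=w^\top\Sigma w+(\langle w,\mu\rangle+w_0)^2.$$
Then $Q\le3\kappa(\|w\|^2+w_0^2)$. Since $w_0^2\le2(\langle w,\mu\rangle+w_0)^2+2\kappa\|w\|^2$, we also have $\|w\|^2+w_0^2\le3\kappa Q$. This proves the first claim.

The inequality $(x+y)^4\le8(x^4+y^4)$ gives $\mathbb E(\langle w,X\rangle+w_0)^4\le8KQ^2$. The second claim follows by applying the triangle inequality in $L^2$ to the sum of the squared coordinates of $AY$.

The linear map $(x,t)\mapsto(x-t\mu,t)$ sends $(X,1)$ to a vector with second moment $\operatorname{diag}(\Sigma,1)$. Therefore
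$$\|\sqrt{3\kappa}(a,a_0)-\mathbb EY\|_\Omega^2=\|a-a_0\mu\|_\Sigma^2+(a_0-1)^2.$$
If this is at most $\varepsilon^2/4$, then $a_0\ge1/2$ and the last claim follows. ∎

Set $s=\gamma T$ and $\lambda_0=1/(2s)$, so that $\lambda_0\ge c/\log D$. Call $A$ *good* if
$$\operatorname{Tr}H(A)\le4D\qquad\text{and}\qquad H(A)\succeq\lambda_0I.$$

**Lemma 5 (Finding a thin direction).** *If $H=H(A)$ has trace at most $4D$ and an eigenvalue $\lambda<\lambda_0$, then Step 2 returns $v$ with $v^\top Hv\le1/4$ with probability at least $1/2$.*

*Proof.* Write $c_0=10^{-9}$ and $E_t=v_t^\top Hv_t$. Since $s\le10^5D$, we have $c_0s/D\le10^{-4}$.

Conditionally on the past, $Z_t+AA^\top v_t$ has mean $Hv_t$. Since $\omega(u)\|u\|^2\le\beta$, we have $\|g\|\le M$ and $\mathbb E\|g\|^2\le\beta E_t$. By Cauchy–Schwarz, $\mathbb E\|g\|\le\sqrt{4DE_t}$, so that
$$b\,\mathbb E\|g\|\le\beta(E_t+\|v_t\|^2/D).$$
Lemma 1 and the value of $\gamma$ then give $v_{t+1}=(I-\gamma H)v_t+\zeta_t$, where $\zeta_t$ is conditionally centered and
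$$\mathbb E_t[\zeta_t\zeta_t^\top]\preceq\frac{c_0\gamma}{D}\Big(E_t+\frac{\|v_t\|^2}D\Big)I.\tag{4}$$
As $\gamma\|H\|\le1/2$, it follows that
$$\mathbb E_t\|v_{t+1}\|^2\le(1+c_0\gamma/D)\|v_t\|^2-\gamma E_t.\tag{5}$$
Iterating and summing (5) yields $\mathbb E\|v_t\|^2\le2D$ for $t\le T$, and $\gamma\sum_{t<T}\mathbb EE_t\le2D$.

*The iterates do not vanish.* Let $w$ be a unit eigenvector for $\lambda$. Then $\langle v_t,w\rangle$ equals $(1-\gamma\lambda)^t\langle v_0,w\rangle$ plus a sum of martingale differences. By (4), the variance of this sum is at most
$$(c_0/D)(2D+2s)\le3\cdot10^{-4}.$$
Its absolute value thus exceeds $1/8$ with probability at most $0.02$. Moreover, $(1-\gamma\lambda)^t\ge1-s\lambda\ge1/2$, and $|\langle v_0,w\rangle|\ge1/2$ with probability at least $0.61$. Hence, for each $t<T$, we have $\|v_t\|\ge1/8$ with probability at least $0.59$.

*Their energy is small.* By (5) and concavity,
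$$\mathbb E_t\log(1+\|v_{t+1}\|^2)\le\log(1+\|v_t\|^2)+\frac{c_0\gamma}D-\frac{\gamma E_t}{1+\|v_t\|^2}.$$
Summing over $t$ gives
$$\frac1T\sum_{t<T}\mathbb E\frac{E_t}{1+\|v_t\|^2}\le\frac{\log(1+D)}s+\frac{c_0}D\le2\cdot10^{-4}.$$
For a uniform $t$, this ratio exceeds $1/260$ with probability at most $0.06$. With probability at least $0.53$, we therefore have both $1+\|v_t\|^2\le65\|v_t\|^2$ and $E_t\le(1+\|v_t\|^2)/260$. These imply $v^\top Hv\le1/4$. ∎

**Lemma 6 (Descent).** *The matrix selected after the $R$ rounds is good with probability at least $0.9$.*

*Proof.* Condition on the matrix $A$ at the start of a round. Write $x=\operatorname{Tr}H(A)$ and $y=v^\top H(A)v$. By (1), shrinking changes $F$ by at most $D\log2-x/2$, and stretching changes it by at most $y-\log2$.

Call an update *correct* if it shrinks with $x\ge2D$ or stretches with $y\le1/2$. A correct update lowers $F$ by at least $0.19$. By (2) and Chebyshev's inequality:

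- If $x<2D$, shrinking has probability at most $2/(10^4D^2)$, and raises $F$ by at most $D$.
- Given $v$ with $y>1/2$, stretching requires an estimation error of at least $y/4$. It has probability at most $16/(10^4Dy)$, and raises $F$ by at most $y$.

Incorrect updates thus raise $F$ by at most $10^{-3}$ in expectation.

Suppose now that $A$ is not good. If $x>4D$, then (2) shows that a correct shrinking occurs with probability at least $0.99$. Otherwise Lemma 5 applies. In that case, an incorrect shrinking has probability at most $10^{-4}$. If no shrinking occurs, Step 2 finds $y\le1/4$ with probability at least $1/2$, and by (2), Step 3 then accepts with probability at least $0.99$. In both cases, a correct update has probability at least $0.4$.

The change of $F$ during the round therefore satisfies
$$\mathbb E[\Delta F\mid A]\le10^{-3}-0.07\cdot\mathbf 1\{A\text{ is not good}\}.$$
We have $F\ge0$ because $t-\log t\ge0$, and $F(I/(3\kappa))\le2D+D\log(9\kappa^2)$ by Lemma 4. Summing over rounds, the selected matrix fails to be good with probability at most
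$$\frac1{0.07}\Big(10^{-3}+\frac{2D+D\log(9\kappa^2)}R\Big).$$
This is below $0.1$ when the constant in $R$ is large enough. ∎

**Proof of Theorem 1.** Condition on a good matrix $A$, and let $W=\|AY\|^2$. Since $\Omega\succeq I$, we have $H(A)\preceq2A\Omega A^\top$. Hence
$$\|A^{-1}x\|_\Omega^2\le(2/\lambda_0)\|x\|^2\quad\text{for all }x.\tag{6}$$
Since $\omega(u)\|u\|^2\ge\min(W,\beta)/2$, we also have $\mathbb E\min(W,\beta)\le8D$. We claim that
$$\mathbb E\min(W,\beta')\le16D.\tag{7}$$
If $K\ge\varepsilon^{-2}$, then $\beta=\beta'$ and (7) is immediate. Otherwise $\beta=256KD$. Let $m=\mathbb EW$. The inequality $(W-t)_+\le W^2/(4t)$ and Lemma 4 give $\mathbb E\min(W,4Km)\ge m/2$. As $t\mapsto\mathbb E\min(W,t)$ is concave, nondecreasing and zero at the origin,
$$8D\ge\mathbb E\min(W,\beta)\ge\min\Big(\frac m2,\frac\beta{8K}\Big)=\min\Big(\frac m2,32D\Big).$$
Thus $m\le16D$, which proves (7).

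By Cauchy–Schwarz and (7), the truncation bias satisfies
$$\big\|\mathbb E[Y\mathbf 1\{W>\beta'\}]\big\|_\Omega^2\le\mathbb P(W>\beta')\le16D/\beta'=\varepsilon^2/16.$$
By (7), $\mathbb E\|g\|^2\le16D$ in the final stage. Lemma 1 then gives
$$\mathbb E\|\bar Z-\mathbb E\bar Z\|^2\le80D^2\log(1+\sqrt{\beta'})/n_2.$$
By (6) and Markov's inequality, $\|A^{-1}(\bar Z-\mathbb E\bar Z)\|_\Omega\le\varepsilon/4$ with probability at least $0.9$, when the constant in $n_2$ is large enough. Lemmas 4 and 6 now give error at most $\varepsilon$ with probability at least $0.8$. Each round asks $O(\beta D\log^2D)$ questions, which yields the stated budget.

For the second bound, note that $\mathbb E\|X\|^2\le D\kappa$. Apply Lemma 1 to $g(X)=X\mathbf 1\{\|X\|\le M\}$, with $M=2D\kappa/\varepsilon$ and $b=\sqrt{D\kappa}$. The Euclidean bias is at most $\mathbb E\|X\|^2/M\le\varepsilon/2$. When $\kappa\le d$, the average of $n$ estimates has total variance at most $C\kappa d^2\log(d/\varepsilon)/n$. We conclude with Markov's inequality and $\|\cdot\|_\Sigma\le\|\cdot\|$. ∎

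### A.2 Lower bound

#### A.2.1 Standard tools

Let $\varphi(x,y)=x\log(x/y)-x+y$. This function is convex and positively homogeneous, so $\varphi(x+t,y+t)\le\varphi(x,y)$ for $t\ge0$. The inequality $\log t\le t-1$ gives $\varphi(x,y)\le(x-y)^2/y$. For a law $P$ on $\{0,1\}$ and positive weights $Q_0,Q_1$, it also gives
$$\mathrm{KL}\Big(P\,\Big\|\,\frac{Q}{Q_0+Q_1}\Big)\le\varphi(P_0,Q_0)+\varphi(P_1,Q_1).\tag{8}$$

We use two facts about mutual information. First, for any law $Q$ that depends only on $\xi'$,
$$I(\xi;B\mid\xi')\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(B\mid\xi,\xi')\,\|\,Q\big).\tag{9}$$
Second, suppose that an event has probability $\pi$ under the joint law of $(\xi,\xi')$, and at most $\pi_0$ under the product of the marginals. Data processing then gives Fano's inequality
$$I(\xi;\xi')\ge\pi\log(1/\pi_0)-\log2.\tag{10}$$

Finally, bounding the density and the volume shows that a Gaussian with covariance $\sigma^2I_q$ gives any ball of radius $\rho$ a mass of at most
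$$\big(e\rho^2/(q\sigma^2)\big)^{q/2}.\tag{11}$$

#### A.2.2 Predicting from an equator

Equip $\mathbb S^{p-1}$, $p\ge3$, with its uniform probability measure. The spherical Radon transform $\mathcal Rh(w)$ is the average of $h$ over the equator $\mathbb S^{p-1}\cap w^\perp$. We use two classical facts (see, e.g., Klartag and Regev, 2011).

- The operator $\mathcal R$ vanishes on spherical harmonics of odd degree. It multiplies those of degree $2j$ by $(-1)^j\prod_{i=1}^j\frac{2i-1}{p+2i-3}$.
- Harmonics of degree two satisfy $\|\cdot\|_4\le3\|\cdot\|_2$. This follows from Gaussian hypercontractivity in polar coordinates.

In absolute value, the multiplier is thus $1/(p-1)$ in degree two, and at most $3/(p^2-1)$ in all higher degrees.

**Lemma 7 (Equator prediction).** *Let $\delta=p^{-2}$. Let $h\ge0$ be bounded and measurable, with mean $a$ and $\|h\|_2\le2$. For $w$ uniform on the sphere,*
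$$\mathbb E\,\varphi\big(a,\mathcal Rh(w)+\delta\big)\le C\delta.$$

*Proof.* If $a\le\delta$, the logarithmic term of $\varphi$ is nonpositive. The expectation is then at most $-a+\mathbb E\mathcal Rh+\delta=\delta$. We now assume $a>\delta$.

Let $h_2$ be the component of $h$ of degree two. Interpolation gives $\|h\|_{4/3}\le(\|h\|_1\|h\|_2)^{1/2}\le\sqrt{2a}$. Therefore
$$\|h_2\|_2^2=\langle h,h_2\rangle\le\|h\|_{4/3}\|h_2\|_4\le3\sqrt{2a}\,\|h_2\|_2,$$
and $\|h_2\|_4\le9\sqrt{2a}$. Separating degree two from higher degrees, we can write
$$\mathcal Rh=a+r_2+r,\qquad\|r_2\|_4\le C\sqrt{a\delta},\qquad\|r\|_2\le C\delta.$$

On the event $\{\mathcal Rh\ge a/2\}$, the integrand is at most $2(r_2+r+\delta)^2/a$. This event contributes at most $C(a\delta+\delta^2)/a\le C\delta$.

On the complementary event, the integrand is at most $a\log(a/\delta)+\delta$. This event has probability at most
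$$\mathbb P(|r_2|>a/4)+\mathbb P(|r|>a/4)\le C\frac{(a\delta)^2}{a^4}+C\frac{\delta^2}{a^2}\le C\frac{\delta^2}{a^2}.$$
It contributes at most $C\delta\,(\delta/a)\log(a/\delta)+\delta\le C\delta$. ∎

**Proof of Proposition 2.** We first treat $k=1$, with $V=\mathbb Rw$. Let $\Pi_{t-1}$ be the transcript before time $t$. By the chain rule,
$$\mathcal I(\mathbb Rw)=\sum_{t\le n}I(\Theta w;B_t\mid\Theta P_{w^\perp},\Pi_{t-1}).\tag{12}$$
Fix $\Theta$ and $\Pi_{t-1}$, which fixes $S_t$. For $i\in\{0,1\}$, let $f_i(z)$ be the indicator that the sample $(z,\Theta z)$ gives answer $i$. Note that $f_i(0)$ does not depend on $\Theta$.

Let $\ell(z)=\exp(\langle\nu,z\rangle-\|\nu\|^2/2)$ be the density of $\mathcal N(\nu,I)$ with respect to $\mathcal N(0,I)$. Let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^p$, and define
$$h_i(x)=\mathbb E_\chi\big[f_i(\chi x)\,\ell(\chi x)\big],\qquad x\in\mathbb S^{p-1}.$$
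This function is bounded, and $\|h_i\|_2^2\le e^{\|\nu\|^2}\le4$ by Jensen's inequality. If $a_i$ denotes its mean, the conditional probability of answer $i$ is
$$P_i=(1-\eta)f_i(0)+\eta a_i.$$
For $p\ge3$, define the weights
$$Q_i=(1-\eta)f_i(0)+\eta\big(\mathcal Rh_i(w)+\delta\big).$$
These weights involve $\Theta z$ only for $z\perp w$. They are thus functions of $(w,\Theta P_{w^\perp},\Pi_{t-1})$, and their normalization can be used in (9). By (8) and the properties of $\varphi$, the term of index $t$ in (12) is at most
$$\eta\,\mathbb E_{\Theta,\Pi_{t-1}}\sum_{i=0}^1\varphi\big(a_i,\mathcal Rh_i(w)+\delta\big).$$
The law of $(\Theta,\Pi_{t-1})$ does not depend on $w$. Averaging over $w$ and applying Lemma 7 bounds this term by $C\eta/p^2$. For $p\le2$, the same bound follows by replacing $\mathcal Rh_i(w)+\delta$ with $1$, since $\varphi(a_i,1)\le1$.

For general $k$, let $w_1,\dots,w_k$ be a uniformly random orthonormal frame spanning $V$. For a fixed frame, the variables $\Theta w_1,\dots,\Theta w_k,\Theta P_{V^\perp}$ are independent. Hence
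$$\mathcal I(V)=\sum_{j\le k}I\big(\Theta w_j;\,\Pi,\Theta P_{V^\perp},(\Theta w_l)_{l<j}\big)\le\sum_{j\le k}I\big(\Theta w_j;\,\Pi,\Theta P_{w_j^\perp}\big)=\sum_{j\le k}\mathcal I(\mathbb Rw_j).$$
Each $w_j$ is uniform on the sphere, which concludes the proof. ∎

#### A.2.3 The hard distributions

Let $C_1=6400e^{49}$, $\varepsilon_0=C_1^{-1/2}$, $p=\lfloor d/2\rfloor$ and $q=d-p$. Set
$$\eta=\min\{1,\max(160/K,\,C_1\varepsilon^2)\},\qquad L^2=\frac{\kappa}{40\eta}.$$
Then $\eta\ge C_1\varepsilon^2$, and $1/\eta$ is within universal constant factors of $\bar K$.

Let $\Theta\in\mathbb R^{q\times p}$ have i.i.d. $\mathcal N(0,1/d)$ entries, and let $\nu\in\mathbb R^p$ be a fixed unit vector. With $J$ and $z$ as in Proposition 2, and an independent $\xi\sim\mathcal N(0,I_d)$, define
$$X=\xi+LJ\cdot(z,\Theta z).$$
Given $\Theta$, this law is Gaussian when $\eta=1$, and in particular when $K=3$. A protocol for $X$ is also a protocol for $J\cdot(z,\Theta z)$, since the noises $\xi$ can be drawn as part of the seed. Proposition 2 therefore applies to it.

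For $t\ge0$, we have $\sqrt d\,\|\Theta\|\le\sqrt p+\sqrt q+t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). In particular, $\mathbb P(\|\Theta\|\le3)\ge0.9$.

**Lemma 8.** *If $\|\Theta\|\le3$, then the law of $X$ given $\Theta$ satisfies Assumption 1.*

*Proof.* The map $z\mapsto(z,\Theta z)$ has squared operator norm at most $10$, and $\mathbb E[zz^\top]\preceq2I$. Thus
$$I\preceq\Sigma\preceq(1+20\eta L^2)I\preceq\kappa I.$$
The mean $\mu=\eta L(\nu,\Theta\nu)$ satisfies $\|\mu\|^2\le10\eta^2L^2\le\kappa$.

It remains to check the fourth moments when $\eta<1$, in which case $\eta\ge160/K$. A linear form of $X$ is the sum of a Gaussian and an independent variable $J\langle a,z\rangle$. The latter has variance at least $\eta\|a\|^2$. Its fourth central moment is at most $16\eta\,\mathbb E\langle a,z\rangle^4\le160\eta\|a\|^4$. Its kurtosis is thus at most $160/\eta\le K$. Adding an independent Gaussian preserves this bound, since $K\ge3$. ∎

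**Lemma 9 (Information in an accurate estimate).** *Let $\Gamma=\eta\kappa/(C_1\varepsilon^2)\ge2$ and $k=\lceil p/\Gamma\rceil$. If a protocol has error at most $\varepsilon$ with probability at least $3/4$ whenever $\|\Theta\|\le3$, then*
$$\mathbb E_V\,\mathcal I(V)\ge\frac q{48}\big(1+\log_+(\Gamma/p)\big),$$
*where $V$ is a uniformly random subspace of dimension $k$.*

*Proof.* Write $\hat\mu=\eta L(\alpha,y)$, where $\alpha\in\mathbb R^p$ and $y\in\mathbb R^q$ are functions of $\Pi$. With probability at least $1/2$, both $\|\Theta\|\le3$ and $\|\hat\mu-\mu\|_\Sigma\le\varepsilon$. On this event,
$$\|\alpha-\nu\|^2\le\frac{\kappa\varepsilon^2}{\eta^2L^2}=\frac{40\varepsilon^2}\eta\le\frac14,$$
so that $\|\alpha\|\ge1/2$.

The matrix $N=[-\Theta,\ I_q]$ satisfies $NX=N\xi$. Hence $N\mu=0$ and, on the same event, $N\Sigma N^\top=NN^\top\preceq10I$. It follows that
$$\|y-\Theta\alpha\|^2=\frac{\|N(\hat\mu-\mu)\|^2}{\eta^2L^2}\le\frac{10\varepsilon^2}{\eta^2L^2}=\frac{400}{C_1\Gamma}=:\rho^2.$$

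For fixed $\alpha\ne0$, the variable $\|P_V\alpha\|^2/\|\alpha\|^2$ has mean $k/p$ and second moment $\frac{k(k+2)}{p(p+2)}\le3(k/p)^2$. By the Paley–Zygmund inequality, it is at least $k/(2p)$ with probability at least $1/12$. The event
$$\mathcal E_V=\big\{\|P_V\alpha\|^2\ge k/(8p),\ \ \|y-\Theta\alpha\|\le\rho\big\}$$
therefore satisfies $\mathbb E_V\,\mathbb P(\mathcal E_V)\ge1/24$.

Now fix $V$, and redraw $\Theta P_V$ independently of $(\Pi,\Theta P_{V^\perp})$. Given this pair, $\Theta\alpha$ is Gaussian with covariance $\|P_V\alpha\|^2I_q/d$. By (11) and $d\le2q$, the probability of $\mathcal E_V$ becomes at most
$$\Big(\frac{16e\rho^2p}k\Big)^{q/2}=\Big(\frac{e^{-48}p}{k\Gamma}\Big)^{q/2}.$$
By independence, $\mathcal I(V)=I(\Theta P_V;\,\Pi,\Theta P_{V^\perp})$. Applying (10) and averaging over $V$ gives
$$\mathbb E_V\,\mathcal I(V)\ge\frac q{48}\Big(48+\log\frac{k\Gamma}p\Big)-\log2.$$
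The claim follows from $k\Gamma/p\ge\max(1,\Gamma/p)$ and $q\ge1$. ∎

#### A.2.4 End of the proofs

**Proof of Theorem 2.** We combine Proposition 2 with Lemmas 8 and 9. Since $1/k\ge\frac12\min(1,\Gamma/p)$, we get
$$n\ge c\,\frac{p^2q}\eta\min\Big(1,\frac\Gamma p\Big)\Big(1+\log_+\frac\Gamma p\Big)\ge c\,\frac{d^3}\eta\log\Big(1+\frac\Gamma p\Big).$$
Multiplying $x$ by a constant changes $\log(1+x)$ by at most a constant factor. As $1/\eta$ is of order $\bar K$, this gives the second term of $\Psi$.

The first term is known (see, e.g., Acharya et al., 2023), and we recall a short proof. Let $X\sim\mathcal N(\mu,I)$, with $\mu$ uniform on $\{\pm\Delta\}^d$ and $\Delta=4\varepsilon/\sqrt d$. An estimate with error at most $\varepsilon$ gets at most $d/16$ signs wrong. The expected fraction of wrong signs is thus at most $0.3$, and the binary Fano inequality gives
$$\sum_jI(\mu_j;\Pi\mid\mu_{-j})\ge\sum_jI(\mu_j;\Pi)\ge cd.$$

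For a fixed question, let $P$ be the probability of a positive answer under $\mu$. Let $P^{(j)}$ be the same probability after flipping $\mu_j$. The centered likelihood ratios of the $d$ flips are orthogonal, each with variance $e^{4\Delta^2}-1$. Bessel's inequality gives
$$\sum_j(P^{(j)}-P)^2\le P(1-P)(e^{4\Delta^2}-1).$$
If $P\in\{0,1\}$, the answer carries no information. Otherwise, use the Bernoulli law of parameter $(P+P^{(j)})/2$ in (9). It does not depend on $\mu_j$, and the resulting divergence is at most $(P^{(j)}-P)^2/(P(1-P))$. Summing over coordinates and questions yields $cd\le n(e^{4\Delta^2}-1)\le Cn\varepsilon^2/d$. Hence $n\ge cd^2/\varepsilon^2$. ∎

**Proof of Proposition 3.** Draw $\theta\sim\mathcal N(0,I_p/p)$. Proposition 2, with $q=\eta=1$, $\nu=0$ and $k=p$, gives $I(\theta;\Pi)\le Cn/p$. Since $\mathbb P(\|\theta\|\le3)\ge8/9$, the event $\|\hat\theta-\theta\|\le\varepsilon$ has probability at least $1/2$. By (11), its probability under the product of the marginals is at most $(e\varepsilon^2)^{p/2}$. Inequality (10) gives $I(\theta;\Pi)\ge cp\log(1/\varepsilon)$, and the result follows. ∎

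## B Proof of Lemma 1

Fix $X$, and write $g=g(X)$ and $x=\langle g,U\rangle$, so that $|x|\le\sqrt DM$. For a unit vector $w$, integration over $\tau$ gives
$$\mathbb E_\tau Z=2x_+U,\qquad\mathbb E_\tau\langle Z,w\rangle^2=4\Lambda\big(x_+^2/2+bx_+\big)\langle U,w\rangle^2.$$
Since $U$ and $-U$ have the same law,
$$\mathbb E_{U,\tau}Z=\mathbb E_U[xU]=g,\qquad\mathbb E_{U,\tau}\langle Z,w\rangle^2=\Lambda\,\mathbb E_U\big[(x^2+2b|x|)\langle U,w\rangle^2\big].$$
Rademacher sums satisfy $\mathbb E\langle U,v\rangle^4\le3\|v\|^4$. By Cauchy–Schwarz, the second expression is therefore at most $\Lambda(3\|g\|^2+2\sqrt3\,b\|g\|)$. Averaging over $X$ proves the lemma. ∎
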